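\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\Sh}{\hat{S}}
\newcommand{\Xk}{\tilde{X}}
\newcommand{\XX}{[\bm{X},\,\tilde{\bm{X}}]}
\newcommand{\swap}{\textnormal{swap}}
\newcommand{\flip}{\textnormal{flip}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Moving the Plus One:\\
A Short Proof of False Discovery Rate Control for Model-X Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

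\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs select variables with a finite-sample bound on the false
discovery rate (FDR), whatever the law of the response given the covariates.
This guarantee is usually proved either by optional stopping or by comparing
a family of leave-one-out thresholds. We give a proof that needs neither.
Changing the sign of one selected statistic turns the knockoff+ ratio
$(1+\text{negatives})/\text{positives}$ into
$\text{negatives}/(1+\text{positives})$. It follows that the FDR \emph{equals}
the expectation of a quantity which is at most the target level by definition.
The argument proves the main theorem of Cand\`es, Fan, Janson and Lv in full:
it covers knockoffs and knockoffs+ together, allows ties and zeros, and holds
conditionally on the response. A lower bound on the FDR and a known robustness
bound follow in a few more lines.

\smallskip
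\noindent\textbf{Keywords.} False discovery rate (FDR), knockoff filter,
model-X knockoffs, exchangeability, leave-one-out arguments
\end{abstract}

\section{Introduction}

\subsection{Why does the filter work?}

A geneticist searching for the variants behind a disease, like an economist
searching for the determinants of income, has many candidate variables and
little idea of how they act on the outcome. The model-X knockoff filter of
\citet{CFJL}, which builds on \citet{BC}, is designed for this situation. Each
variable competes against a synthetic copy of itself, and the outcome is
recorded as a signed statistic. The filter reports the variables whose
statistics exceed a threshold, using the large negative statistics to gauge
how many of the large positive ones are noise. Theorem~3.4 of \citet{CFJL}
says that this controls the false discovery rate \citep{BH}.

At a fixed threshold, null positives and null negatives balance on average by
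symmetry. But the filter chooses its threshold precisely because few negatives
lie beyond it, and so every proof has to answer one question: \emph{why does
this choice do no harm?}

\subsection{A peek at the argument}

Let $R_t$ count the statistics that are at least $t$, and $N_t$ those that are
at most $-t$. At level $q$, knockoffs+ uses the threshold $\tau$ below. We pair
it with a \emph{companion threshold} $\sigma$, in which the plus one has moved
to the denominator:
\[
\tau=\min\Big\{t:\frac{1+N_t}{R_t}\le q\Big\},
\qquad
\sigma=\min\Big\{t:\frac{N_t}{R_t+1}\le q\Big\}.
\]
Make a negative statistic positive. At every threshold up to its magnitude,
$N_t$ falls by one and $R_t$ rises by one, so the first ratio after the change
is the second ratio before it. Hence exactly $N_\sigma$ negative statistics
would be selected if flipped one at a time, and each would be one of
$R_\sigma+1$ selections. Flipping a null statistic does not change the law of
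the statistics, and therefore
\begin{equation}\label{eq:peek}
\textnormal{FDR}
=\E\left[\frac{\#\{\text{null statistics}\le-\sigma\}}{R_\sigma+1}\right]\le q.
\end{equation}
The only inequality here holds for every data set, by the definition of
$\sigma$.

\subsection{Relationship with the martingale proof}

\citet{CFJL} show that the null signs are independent fair coins given the
magnitudes, and then appeal to \citet{BC}. The argument there, in the tradition
of \citet{STS}, bounds the false discovery proportion by $q$ times a ratio of
null counts. It then orders the statistics, builds a backward filtration,
checks that the ratio is a supermartingale, applies optional stopping, and
evaluates a binomial expectation. See \citet{Hemerik} for a recent exposition.
None of these steps appears below.

\subsection{Relationship with leave-one-out proofs}

The simplest earlier proof we know, and the closest to ours, is that of
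\citet[Appendix~A.1]{BCS}. The idea of flipping one null sign at a time is
theirs; it has antecedents in analyses of the Benjamini--Hochberg procedure
\citep{BY,FZ}. Their proof passes to the same ratio of null counts as the
martingale proof, and introduces one threshold $T_j$ for each variable. After
the flips, it is left with a sum of fractions whose denominators involve
different thresholds. A separate lemma comparing $T_j$ with $T_k$ is used to
rewrite the denominators and bound the sum.

Our contribution is to write down a single explicit threshold that makes all of
this unnecessary. The intermediate ratio, the $p$ auxiliary thresholds, the
pairwise comparison and the rewriting of denominators disappear, and the
conclusion improves from a bound to an identity.
Appendix~\ref{app:loo} gives the details of the comparison.

Two recent papers are also related.
\begin{itemize}
\item \citet{Soloff} controls the boundary FDR of a new randomized filter by
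flipping a null sign and then bounding, for each fixed sign pattern, a sum over
the negative statistics. Our proof has the same overall plan. His procedure and
error rate are different, and his sum is bounded by a telescoping argument.
\item \citet{DF} derive the knockoffs+ guarantee within a randomized
Benjamini--Hochberg framework, using random weights, dominated p-values and a
positive dependence condition. They also report three proofs in a supplement
that we have not seen, and our comparison does not extend to it.
\end{itemize}
We are not aware of an earlier appearance of the companion threshold or of the
identity \eqref{eq:peek}.

\subsection{Outline of the paper}

\begin{itemize}
\item Section~\ref{sec:problem} fixes the assumptions and defines the filter.
\item Section~\ref{sec:method} contains the whole proof, which cites no result
on knockoffs or multiple testing.
\item Sections~\ref{sec:tight} and~\ref{sec:robust} draw two further
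consequences, and Section~\ref{sec:discussion} concludes.
\end{itemize}

\section{Problem statement}\label{sec:problem}

The setting is that of \citet{CFJL}. Let $X\in\R^p$ be the covariates and
$Y\in\R$ the response. Write $X_{-j}$ for $X$ without its $j$th entry.

\begin{definition}
The set of \emph{nulls} is $\Ho=\{j: Y\indep X_j\mid X_{-j}\}$. A random vector
$\Xk\in\R^p$ is a \emph{model-X knockoff} of $X$ if
\begin{equation}\label{eq:ko}
\Xk\indep Y\mid X
\qquad\text{and}\qquad
(X,\Xk)_{\swap(j)}\eqd(X,\Xk)\quad\text{for every }j,
\end{equation}
where $\swap(j)$ exchanges $X_j$ with $\Xk_j$.
\end{definition}

The data are $n$ independent copies of $(X,\Xk,Y)$, stacked as the rows of
$(\XX,y)$. From them we compute a vector $W=W(\XX,y)\in\R^p$ by any measurable
rule with the \emph{flip-sign property}
\begin{equation}\label{eq:flipsign}
W(\XX_{\swap(j)},y)=W(\XX,y)_{\flip(j)}\quad\text{for every }j,
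\end{equation}
where $\flip(j)$ negates the $j$th entry and leaves the others alone.
(Composing single swaps gives the usual versions of \eqref{eq:ko} and
\eqref{eq:flipsign} for subsets, which we will not need.)

For $w\in\R^p$ and $t\in(0,\infty]$, put
\[
R_t(w)=\#\{k:w_k\ge t\},\qquad N_t(w)=\#\{k:w_k\le -t\},
\]
and let $N^0_t(w)=\#\{k\in\Ho:w_k\le-t\}$. The \emph{candidate thresholds} are
the nonzero values among $|w_1|,\dots,|w_p|$. Every minimum over $t$ is taken
over the candidates, with $\min\emptyset=\infty$, and we set $0/0=0$. An
omitted argument means $w=W$.

Fix a level $q>0$. Knockoffs+ selects $\Sh=\{j:W_j\ge\tau\}$, where $\tau$ is
the smallest candidate with $(1+N_t)/R_t\le q$. Knockoffs does the same with
$N_t/R_t\le q$. At a candidate with $R_t=0$ both numerators are positive, and
both conditions fail. Clearing denominators, the two rules are therefore
instances of
\begin{equation}\label{eq:tau}
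\tau(w)=\min\big\{t:\ 1+N_t(w)\le q\,(R_t(w)+a)\big\},
\end{equation}
with $a=0$ for knockoffs+ and $a=1/q$ for knockoffs. From now on $a\ge0$ is
fixed. \emph{The goal is to show that $|\Sh\cap\Ho|/(|\Sh|+a)$ has expectation
at most $q$, conditionally on $y$.}

\section{Methodology}\label{sec:method}

\subsection{Exchangeability of one null covariate and its knockoff}

The model enters only through the following fact. It is the single-variable
case of Lemma~3.2 of \citet{CFJL}, and we prove it by their idea, phrased
without densities.

\begin{lemma}\label{lem:swap}
If $j\in\Ho$, then $(W_{\flip(j)},y)\eqd(W,y)$.
\end{lemma}

\begin{proof}
Take Borel sets $A\subset\R^{2p}$ and $B\subset\R$. Since $\Xk\indep Y\mid X$
and $j$ is null, $\Prob(Y\in B\mid X,\Xk)=h(X_{-j})$ for some function $h$. The
swap preserves the law of $(X,\Xk)$ and does not move $X_{-j}$, so
\[
\E\big[\one{(X,\Xk)_{\swap(j)}\in A}\,h(X_{-j})\big]
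=\E\big[\one{(X,\Xk)\in A}\,h(X_{-j})\big].
\]
This says that $((X,\Xk)_{\swap(j)},Y)$ and $((X,\Xk),Y)$ give the same
probability to $A\times B$, so they have the same law. The rows being
independent, $(\XX_{\swap(j)},y)\eqd(\XX,y)$. Now apply \eqref{eq:flipsign}.
\end{proof}

\subsection{The companion threshold}

The share of variable $j$ in the selections, and the companion threshold, are
\[
f_j(w)=\frac{\one{w_j\ge\tau(w)}}{R_{\tau(w)}(w)+a}\in[0,1],
\qquad
\sigma(w)=\min\big\{t:\ N_t(w)\le q\,(R_t(w)+1+a)\big\}.
\]
Note that $\sigma$ does not depend on $j$.

\begin{lemma}\label{lem:flip}
For every $w\in\R^p$ and every $j$,
\[
f_j(w_{\flip(j)})=\frac{\one{w_j\le-\sigma(w)}}{R_{\sigma(w)}(w)+1+a}.
\]
\end{lemma}

\begin{proof}
If $w_j\ge0$, both sides vanish, since thresholds are positive. Suppose
$w_j<0$, and write $w'=w_{\flip(j)}$. The vectors $w$ and $w'$ have the same
candidates, and for $0<t\le|w_j|$,
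\begin{equation}\label{eq:counts}
1+N_t(w')=N_t(w),\qquad R_t(w')=R_t(w)+1.
\end{equation}
For such $t$, the inequality defining $\tau(w')$ is thus the inequality defining
$\sigma(w)$. If no candidate $t\le|w_j|$ satisfies it, both sides vanish.
Otherwise the smallest one that does is both $\tau(w')$ and $\sigma(w)$. Then
both numerators equal one, and the denominators agree by \eqref{eq:counts}.
\end{proof}

\subsection{FDR control}

\begin{theorem}\label{thm:main}
Let $\Sh=\{j:W_j\ge\tau\}$ with $\tau$ as in \eqref{eq:tau}. Almost surely,
\begin{equation}\label{eq:main}
\E\left[\frac{|\Sh\cap\Ho|}{|\Sh|+a}\,\middle|\,y\right]
=\E\left[\frac{N^0_\sigma}{R_\sigma+1+a}\,\middle|\,y\right]\le q.
\end{equation}
In particular, both conditionally on $y$ and unconditionally,
\[
\E\left[\frac{|\Sh\cap\Ho|}{|\Sh|+1/q}\right]\le q\quad\textnormal{(Knockoffs)},
\qquad
\E\left[\frac{|\Sh\cap\Ho|}{|\Sh|\vee1}\right]\le q\quad\textnormal{(Knockoffs+)}.
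\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:swap} and then Lemma~\ref{lem:flip}, the left side of
\eqref{eq:main} is
\[
\sum_{j\in\Ho}\E[f_j(W)\mid y]
=\sum_{j\in\Ho}\E[f_j(W_{\flip(j)})\mid y]
=\E\left[\frac{N^0_\sigma}{R_\sigma+1+a}\,\middle|\,y\right].
\]
Finally, $N^0_\sigma\le N_\sigma\le q(R_\sigma+1+a)$, by the definition of
$\sigma$ if $\sigma<\infty$ and because $N_\infty=0$ otherwise. The two special
cases are $a=1/q$ and $a=0$.
\end{proof}

This completes the proof of Theorem~3.4 of \citet{CFJL}. Nothing was assumed
about $n$, $p$, the law of $Y$ given $X$, or ties and zeros among the $W_j$.

To see the mechanism in an example, take $q=1/2$, $a=0$ and
$w=(6,5,-4,3,-2,-1)$, so that $\sigma=2$ and $R_\sigma=3$. If we flip either
$-4$ or $-2$, knockoffs+ selects it as one of four discoveries. If we flip
$-1$, it is not selected. The shares add up to $1/4+1/4+0=q$.

\section{Tightness}\label{sec:tight}

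Because \eqref{eq:main} contains an identity, it also bounds the error rate
from below. Let $n_+$ and $n_-$ be the numbers of positive and negative
statistics, and let $M$ be the number of negative nonnull statistics.

\begin{proposition}
If the nonzero $|W_j|$ are almost surely distinct, then
\[
\E\left[\frac{|\Sh\cap\Ho|}{|\Sh|+a}\right]
\ge q\,\Prob\big(n_->q(n_++1+a)\big)-\E\left[\frac{1+M}{|\Sh|+1+a}\right].
\]
\end{proposition}

\begin{proof}
On the event $n_->q(n_++1+a)$, the smallest candidate fails the inequality
defining $\sigma$. Hence there is a largest candidate $t<\sigma$, and it fails
too. Exactly one statistic has magnitude in $[t,\sigma)$, so
\[
N^0_\sigma+M+1\ge N_\sigma+1\ge N_t>q(R_t+1+a)\ge q(R_\sigma+1+a).
\]
Any candidate satisfying the inequality for $\tau$ satisfies that for $\sigma$,
so $\sigma\le\tau$ and $R_\sigma\ge|\Sh|$. On this event, therefore,
\[
\frac{N^0_\sigma}{R_\sigma+1+a}\ge q-\frac{1+M}{|\Sh|+1+a}.
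\]
Off the event the left side is nonnegative. Take expectations and use
\eqref{eq:main}.
\end{proof}

Thus the error rate is close to $q$ when, with high probability, negative
statistics are plentiful overall and the discoveries far outnumber $1+M$.

\section{Robustness}\label{sec:robust}

A virtue of the leave-one-out proof is that it tolerates approximate symmetry.
The shorter proof keeps this virtue. The next bound is due to
\citet[Theorem~2]{BCS}; we state it in a form close to that of
\citet[Lemma~1]{Zhang}.

\begin{proposition}
Let $W$ be any random vector in $\R^p$, let $\Ho$ be a fixed set of indices,
and let $\Gamma>0$. Suppose that for each $j\in\Ho$ there is an event $B_j$
with
\[
\Prob\big(W_j>0,\ B_j\,\big|\,|W_j|,W_{-j}\big)
\le\Gamma\,\Prob\big(W_j<0\,\big|\,|W_j|,W_{-j}\big)\quad\text{a.s.}
\]
Then
\[
\E\left[\frac{\#\{j\in\Sh\cap\Ho:B_j\text{ occurs}\}}{|\Sh|+a}\right]\le\Gamma q.
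\]
\end{proposition}

\begin{proof}
Let $g_j=f_j(W_1,\dots,|W_j|,\dots,W_p)$, a nonnegative function of
$(|W_j|,W_{-j})$. Since $f_j(W)=g_j\one{W_j>0}$ and
$f_j(W_{\flip(j)})=g_j\one{W_j<0}$, the hypothesis gives
$\E[f_j(W)\mathbf{1}_{B_j}]\le\Gamma\,\E[f_j(W_{\flip(j)})]$. Sum over
$j\in\Ho$ and apply Lemma~\ref{lem:flip} as before.
\end{proof}

\section{Discussion}\label{sec:discussion}

The knockoff guarantee splits into a symmetry, Lemma~\ref{lem:swap}, and a
count, Lemma~\ref{lem:flip}. Seen this way, the plus one has a concrete
meaning: it stands for the selected variable itself, which joins the negatives
when its sign is reversed.

\paragraph{An open question}
\emph{Can the unused error budget be spent?} By \eqref{eq:main}, the gap between
$q$ and the error rate is the expectation of
\[
\Big(q-\frac{N_\sigma}{R_\sigma+1+a}\Big)+\frac{N_\sigma-N^0_\sigma}{R_\sigma+1+a}.
\]
Both terms are nonnegative, and the first is observable. \citet{LFL} recover
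unused budget by conditional calibration. We do not know whether this explicit
expression leads to a cheaper way of doing so.

\begin{thebibliography}{99}

\bibitem[Barber and Cand\`es(2015)]{BC}
Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate
via knockoffs. \emph{Ann. Statist.}, 43(5):2055--2085.

\bibitem[Barber et~al.(2020)]{BCS}
Barber, R.~F., Cand\`es, E.~J., and Samworth, R.~J. (2020). Robust inference
with knockoffs. \emph{Ann. Statist.}, 48(3):1409--1431. Numbering follows
arXiv:1801.03896.

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B},
57(1):289--300.

\bibitem[Benjamini and Yekutieli(2001)]{BY}
Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate
in multiple testing under dependency. \emph{Ann. Statist.}, 29(4):1165--1188.

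\bibitem[Cand\`es et~al.(2018)]{CFJL}
Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: model-X
knockoffs for high-dimensional controlled variable selection. \emph{J. R. Stat.
Soc. B}, 80(3):551--577. Numbering follows arXiv:1610.02351.

\bibitem[Deng and Fu(2026)]{DF}
Deng, M. and Fu, Y. (2026). The randomized BH procedure: a generalized
framework encompassing conformal and competition tests. arXiv:2607.07245.

\bibitem[Ferreira and Zwinderman(2006)]{FZ}
Ferreira, J.~A. and Zwinderman, A.~H. (2006). On the Benjamini--Hochberg
method. \emph{Ann. Statist.}, 34(4):1827--1849.

\bibitem[Hemerik(2026)]{Hemerik}
Hemerik, J. (2026). Multiple testing. arXiv:2606.26781.

\bibitem[Luo et~al.(2022)]{LFL}
Luo, Y., Fithian, W., and Lei, L. (2022). Improving knockoffs with conditional
calibration. arXiv:2208.09542.

\bibitem[Ren and Barber(2024)]{RB}
Ren, Z. and Barber, R.~F. (2024). Derandomised knockoffs: leveraging e-values
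for false discovery rate control. \emph{J. R. Stat. Soc. B}, 86(1):122--154.

\bibitem[Soloff(2026)]{Soloff}
Soloff, J.~A. (2026). A local knockoff filter for controlling the boundary
false discovery rate. arXiv:2612.00666.

\bibitem[Storey et~al.(2004)]{STS}
Storey, J.~D., Taylor, J.~E., and Siegmund, D. (2004). Strong control,
conservative point estimation and simultaneous conservative consistency of
false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B},
66(1):187--205.

\bibitem[Zhang(2026)]{Zhang}
Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence.
arXiv:2607.17084.

\end{thebibliography}

\appendix

\section{Relationship with the thresholds of Barber, Cand\`es and Samworth}
\label{app:loo}

This appendix is not needed for the proof. The martingale and leave-one-out
arguments both bound the error proportion by $q\,|\Sh\cap\Ho|/(1+N^0_\tau)$ and
then show that
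\begin{equation}\label{eq:ratio}
\E\left[\frac{|\Sh\cap\Ho|}{1+N^0_\tau}\right]\le1.
\end{equation}
\citet{BCS} define $T_j=\tau(W_1,\dots,|W_j|,\dots,W_p)$ and use symmetry to
bound the left side by the expectation of
\[
\sum_{j\in\Ho}\frac{\one{W_j\le-T_j}}{1+\sum_{k\in\Ho\setminus\{j\}}\one{W_k\le-T_j}}.
\]
Their Lemma~6 states that $T_j=T_k$ whenever $W_j$ and $W_k$ are both at most
$-\min(T_j,T_k)$. This allows them to replace $T_j$ by $T_k$ in the inner sum
and conclude that the total is at most one.

Their lemma also rests on tracking the counts under a change of sign, but it
compares two flipped vectors with each other. The proof of Lemma~\ref{lem:flip}
compares a flipped vector with the original, and so identifies the common
value: $W_j\le-T_j$ if and only if $W_j\le-\sigma$, in which case $T_j=\sigma$.
Once this is known there are no pairs to compare, and the denominator $|\Sh|+a$
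can be carried through the flip directly, which removes the need for
\eqref{eq:ratio}.

Should \eqref{eq:ratio} be wanted for its own sake, as it is for the knockoff
e-values of \citet{RB}, it comes at no extra cost. For null $j$, the first
equation in \eqref{eq:counts} holds with $N^0$ in place of $N$. Repeating
Section~\ref{sec:method} with the denominator $1+N^0_\tau$ then gives
\[
\E\left[\frac{|\Sh\cap\Ho|}{1+N^0_\tau}\right]
=\E\left[\sum_{j\in\Ho}\frac{\one{W_j\le-\sigma}}{N^0_\sigma}\right]
=\Prob(N^0_\sigma\ge1)\le1.
\]

\end{document}
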